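# THE ASYMPTOTIC VARIANCE OF INTEGRATED SQUARE ERROR OF DENSITY ESTIMATORS BASED ON ABSOLUTELY REGULAR SEQUENCES WITHOUT JOINT DENSITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $\{X_n,\ -\infty<n<\infty\}$ be an $R^p$-valued strictly stationary sequence whose marginal law $F$ has a bounded density $f$. Its coefficient of absolute regularity $\beta(k)$ is the largest difference, over measurable sets, between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. We suppose that $\beta(k)$ decreases geometrically. Let $f_n$ be a kernel estimator of $f$ with a non-negative kernel and bandwidth $h$. We study the integrated square error and its centered version,

$$I_n=\int\{f_n(x)-f(x)\}^2dx,\qquad I_n^0=\int\{f_n(x)-Ef_n(x)\}^2dx. \tag{1.1}$$

For independent observations, central limit theorems (C.L.T.) for these quantities are due to Bickel and Rosenblatt (1973) and Hall (1984). The asymptotic variance of $nh^{p/2}I_n^0$ is then $2\sigma_0^2$, where Hall's constant $\sigma_0$ depends only on $f$ and the kernel. Takahata and Yoshihara (1987) stated the C.L.T. for absolutely regular sequences, with a constant $\sigma_2$, defined as a limit, in place of $\sigma_0$. They asserted that this limit exists with no condition on the joint laws, and remarked that it equals $\sigma_0$ when there are smooth joint densities. Later versions were given by Tenreiro (1997), Fan and Li (1999), Neumann and Paparoditis (2000) and Kim, Luo and Kim (2011). As far as we know, the constant has been identified only under conditions on the joint laws which make it equal to $\sigma_0$.

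Many absolutely regular sequences have no joint densities. Metropolis chains and autoregressions whose innovations have an atom are examples. We ask what $\sigma_2$ is in general, and which feature of the dependence it measures.

The answer is that it measures exact one-to-one relations $X_k=T(X_0)$ which hold with positive probability, and no other feature. We call such a relation a tie if $T$ is the identity, and a link if $T$ has no fixed points. Under the assumptions above we prove the following.

1. The C.L.T. for $I_n^0$ holds with an explicit variance, in which each link contributes through its difference quotients at scale $h$ (Theorem 1).
2. If the links are differentiable almost everywhere, then $\sigma_2$ exists and is expressed by their Jacobian matrices (Theorem 2).
3. $\sigma_2$ exists for every one-to-one recoding of the observations with bounded density if and only if there is no link (Theorem 3). Thus the existence assertion of Takahata and Yoshihara is false in general.
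4. For real moving functions $X_n=g(\varepsilon_n,\dots,\varepsilon_{n+m})$ of independent real variables with a common density, $\sigma_2$ exists if $g$ is of class $C^m$. It may fail to exist if $g$ is only of class $C^{m-1,\alpha}$ for every $\alpha<1$. Theorem 4 gives this threshold in all dimensions.

The effect of ties on the mean square error of $f_n$ was found by Sköld and Roberts (2003) for Metropolis chains. Links are harder to notice, since they can change the variance of $I_n^0$ while leaving its mean practically unchanged (Remark 3).

Some ingredients are known in other settings. Quadratic means like (3.1) below converge for densities on smooth surfaces (Agmon and Hörmander (1976)) and may oscillate for fractal measures (Strichartz (1990), Lau and Wang (1993)). Jacobian weights for close pairs of orbits of a deterministic map occur in Faranda and Vaienti (2018). The example in Theorem 4 uses the idea of Whitney (1935); see also Alberti, Bianchini and Crippa (2013). Our blocking and martingale argument for normality follows Hall and Takahata and Yoshihara, and we have not tried to weaken the mixing rate.

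## 2. The main results.

Let $K$ be a bounded probability density on $R^p$ with mean zero and covariance matrix $2\tau\,\mathrm{Id}$, and let

$$f_n(x)=\frac1{nh^p}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad h=h(n). \tag{2.1}$$

For $u\in R^p$ and a $p\times p$ matrix $D$, put

$$W(u)=\int K(z)K(z+u)\,dz,\qquad J(D)=\int W(u)W(Du)\,du. \tag{2.2}$$

The function $W$ is a continuous, even probability density which vanishes at infinity, and $W\le W(0)$. Hall's constant is given by $\sigma_0^2=J(\mathrm{Id})\int f^2$. Write $\bar K(u,x)=K((u-x)/h)-EK((u-X_0)/h)$ and

$$S_n=\sum_{1\le j<i\le n}\int\bar K(u,X_i)\bar K(u,X_j)\,du,\qquad v_n=\frac{2\operatorname{Var}S_n}{n^2h^{3p}}. \tag{2.3}$$

The constant in question is $\sigma_2^2=\lim v_n$.

**Condition A.** A(i). $\beta(k)=O(e^{-bk})$ for some $b>0$.

A(ii). $f$ is bounded.

A(iii). $h\to0$ and $nh^p\to\infty$.

A bandwidth satisfying A(iii) is called *regular* if $h(n+1)/h(n)\to1$. An example is $h=n^{-\alpha}$ with $0<\alpha<1/p$.

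We say that the sequence has *ties* if $P(X_k=X_0)>0$ for some $k\ge1$. A *link* is a one-to-one Borel map $T:A\to R^p$ without fixed points, defined on a Borel set $A\subset R^p$, such that

$$P\{X_0\in A,\ X_k=T(X_0)\}>0\quad\text{for some lag }k\ge1. \tag{2.4}$$

A countable, possibly empty, family of links $T_j:A_j\to R^p$ $(j\ge1)$ is a *complete system* if the graphs of all the $T_j$ and $T_j^{-1}$ are pairwise disjoint and the graph of every link meets one of them. Such a system always exists (Lemma 1). Let $T_0$ be the identity on $A_0=R^p$, and put

$$a_j(x)=\sum_{k=-\infty}^{\infty}P\{X_k=T_j(x)\mid X_0=x\}\quad(x\in A_j), \tag{2.5}$$

with $a_j=0$ off $A_j$. This is the expected number of visits to $T_j(x)$ by a trajectory which is at $x$ at time $0$. In particular $a_0\ge1$. Extend each $T_j$ in any Borel way to $R^p$, and define

$$J_h(T,x)=\int W(u)\,W\Big(\frac{T(x+hu)-T(x)}h\Big)du. \tag{2.6}$$

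**Theorem 1.** *Under Condition A, for any complete system of links, $\sum_j\int a_j^2f^2<\infty$ and*

$$v_n=J(\mathrm{Id})\int a_0^2f^2\,dx+2\sum_{j\ge1}\int a_j^2(x)f^2(x)J_h(T_j,x)\,dx+o(1). \tag{2.7}$$

*In particular, $v_n$ is bounded and $\liminf v_n\ge\sigma_0^2$. Moreover,*

$$Z_{2n}=nh^{p/2}(2v_n)^{-1/2}(I_n^0-EI_n^0)\xrightarrow{D}N(0,1). \tag{2.8}$$

*If also $f$ has bounded and uniformly continuous second partial derivatives, then*

$$I_n-EI_n=2\tau n^{-1/2}h^2Z_{1n}+(2v_n)^{1/2}n^{-1}h^{-p/2}Z_{2n}, \tag{2.9}$$

*where $(Z_{1n},Z_{2n})$ converges in law to $N(0,\sigma_1^2)\times N(0,1)$. Here $\sigma_1^2=\sum_{k=-\infty}^\infty\operatorname{Cov}(\Delta f(X_0),\Delta f(X_k))$, and $\Delta$ is the Laplacian.*

When $\sigma_2$ exists, (2.9) gives the usual three limit laws, according as $nh^{p+4}$ tends to infinity, to zero or to a positive number.

Call a link *smooth* if it has a Borel extension to $R^p$ which is differentiable at almost every point of its domain. Write $DT$ for the derivative of that extension.

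**Condition B.** Every link has a restriction which is a smooth link.

**Theorem 2.** *Under Conditions A and B there is a complete system of smooth links, $\sigma_2$ exists, and*

$$\sigma_2^2=J(\mathrm{Id})\int a_0^2f^2\,dx+2\sum_{j\ge1}\int a_j^2(x)f^2(x)J(DT_j(x))\,dx. \tag{2.10}$$

*Condition B holds if, for each $k\ge1$, we can write $X_k=\Phi_k(X_0,\varepsilon)$, where $\varepsilon$ is independent of $X_0$, $\Phi_k$ is jointly measurable, and each map $\Phi_k(\cdot,e)$ is differentiable almost everywhere.*

The last assertion covers Markov chains generated by independent random locally Lipschitz maps and, when $p=1$, by random monotone maps.

A *recoding* of $\{X_n\}$ is a sequence $\{\varphi(X_n)\}$, where $\varphi:R^p\to R^p$ is Borel and one-to-one off an $F$-null set, and $\varphi(X_0)$ has a bounded density. Recoding preserves Condition A.

**Theorem 3.** *Suppose Condition A holds.*

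(i) *If there is no link, then $\sigma_2$ exists for every recoding. It equals Hall's constant for the recoded density if and only if there are no ties.*

(ii) *If there is a link, then there is a recoding with standard normal marginal law for which $v_n$ has no limit, for every kernel $K$ and every regular bandwidth. If also $nh^{p+4}$ has a finite limit, then $nh^{p/2}(I_n-EI_n)$ has no limit law for this recoding.*

Finally, let $\{\varepsilon_n\}$ be independent random vectors in $R^d$ with a common density. For $m\ge1$ and $g:R^{(m+1)d}\to R^p$, put

$$X_n=g(\varepsilon_n,\dots,\varepsilon_{n+m}),\qquad q=md-p+1. \tag{2.11}$$

This sequence is $m$-dependent, so A(i) holds.

**Theorem 4.** (i) *Suppose that (2.11), A(ii) and A(iii) hold. If $g$ is of class $C^{\max(q,1)}$, then Condition B holds, so that $\sigma_2$ exists. If $g$ is real analytic, then $\sigma_2=\sigma_0$.*

(ii) *Let $m,d,p$ be such that $q\ge1$. There are a bounded density for $\varepsilon_0$ and a map $g$, locally of class $C^{q-1,\alpha}$ for every $\alpha<1$, such that $f$ is bounded and*

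$$\liminf v_n=\sigma_0^2,\qquad\limsup v_n=\tfrac54\sigma_0^2 \tag{2.12}$$

*for every kernel $K$ and every regular bandwidth.*

**Remark 1.** There are neither ties nor links if, for each $k\ge1$, the conditional law of $X_k$ given $X_0$, or that of $X_0$ given $X_k$, has no atoms. Under Condition A this alone gives $\sigma_2=\sigma_0$. Joint densities need not be bounded or smooth, and need not exist.

**Remark 2.** Takahata and Yoshihara derive the existence of $\sigma_2$ from their Lemma 5. Just before their (A.18), certain lagged products are bounded by $ch^{4p}$. Without joint densities, Schwarz's inequality gives only $ch^{3p}$, which is the order of the main term. Formula (2.7) evaluates these products. Remark 1 confirms the value of $\sigma_2$ which they give when joint densities exist.

**Remark 3.** Consider the gamma autoregression $X_n=\rho X_{n-1}+\varepsilon_n$, $0<\rho<1$, of Gaver and Lewis (1980), with $f(x)=x^3e^{-x}/6$ for $x>0$. Here $\varepsilon_n$ is a sum of four independent variables, each equal to $0$ with probability $\rho$ and standard exponential otherwise. The $k$-step transition has the same form with $\rho^k$ for $\rho$. Its innovation law is within $4\rho^k$ of $F$, and $f$ has bounded variation, so $\beta(k)=O(\rho^k)$.

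There are no ties, and the maps $T_k(x)=\rho^kx$ on $(0,\infty)$ form a complete system with $a_k=\rho^{4k}$. For the normal kernel, (2.10) becomes

$$\frac{\sigma_2^2}{\sigma_0^2}=1+2\sum_{k\ge1}\rho^{8k}\Big(\frac2{1+\rho^{2k}}\Big)^{1/2},$$

which is about $2.64$ when $\rho=0.9$.

On the other hand, the densities of $X_k-X_0$ are bounded uniformly in $k\ge1$. Hence lag $k$ contributes $O((nh)^{-1}\min\{h,\beta(k)\})$ to $EI_n^0$. So $EI_n^0$ differs from its value under independence by $O(n^{-1}\log(1/h))$, which is negligible in (2.8). The Bickel–Rosenblatt test calibrated for independent data is therefore correctly centered, but at $\rho=0.9$ its nominal level of 5% becomes about 16%.

**Remark 4.** A Metropolis–Hastings chain with proposal densities has no links. If $\alpha(x)$ is its acceptance probability at $x$, then $a_0=2/\alpha-1$. Under Condition A we get $\sigma_2^2=J(\mathrm{Id})\int(2/\alpha-1)^2f^2$.

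Section 3 deduces the theorems from lemmas which are stated and proved in the Appendix.

## 3. Proofs of Theorems.

The letter $c$ stands for positive constants which do not depend on $n$ or $h$. Let $\mu_k$ be the law of $(X_0,X_k)$ and let $\gamma_k=\mu_k-F\times F$. With the convention $\beta(0)=1$, the measure $|\gamma_k|$ has mass at most $2\beta(|k|)$, and its marginal densities are at most $2f$.

In the Hilbert space $L^2(R^p)$ put

$$\kappa(x)=h^{-p/2}K((\cdot-x)/h),\qquad\zeta(x)=\kappa(x)-E\kappa(X_0),\qquad\zeta_i=\zeta(X_i).$$

Then $\langle\kappa(x),\kappa(x')\rangle=W((x-x')/h)$. For finite signed measures on $R^p\times R^p$ define

$$B_h(\nu,\nu')=h^{-p}\iint W\Big(\frac{x-x'}h\Big)W\Big(\frac{y-y'}h\Big)\nu(dx,dy)\,\nu'(dx',dy'). \tag{3.1}$$

This is $h^{-p}$ times the inner product of $\int\kappa(x)\otimes\kappa(y)\,d\nu$ and $\int\kappa(x)\otimes\kappa(y)\,d\nu'$. Hence $\|\nu\|_h=B_h(\nu,\nu)^{1/2}$ is a seminorm. It is invariant under the reflection $(x,y)\mapsto(y,x)$, and $\|\nu\|_h\le\|\nu'\|_h$ whenever $|\nu|\le\nu'$. By Lemma 2(i),

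$$\big\|\,|\gamma_k|\,\big\|_h\le c\,\beta(|k|)^{1/2}. \tag{3.2}$$

Consequently $v(h)=\|\sum_k\gamma_k\|_h^2$ is a bounded function of $h$.

The proof of Theorem 1 has three parts:

- (i) the evaluation of $v(h)$ (Proposition 3.1),
- (ii) the relation $v_n=v(h)+o(1)$ (Lemma 4),
- (iii) a joint C.L.T. for the linear and quadratic terms (Proposition 3.2).

**Proposition 3.1.** *Under Condition A, $\sum_j\int a_j^2f^2<\infty$, and $v(h)$ equals the right side of (2.7).*

**Proof.** Put $T_{-j}=T_j^{-1}$ and define $a_{-j}$ by (2.5). Let $G$ be the union of the graphs of all the $T_j$, including the diagonal. Then $(F\times F)(G)=0$. Put $\Lambda=\sum_k\mu_k|_G$.

The measure $\mu_k|_{G^c}$ charges no graph of a one-to-one Borel map. Indeed, for $k\ge1$, the part of such a graph outside $G$ would be a link contradicting completeness. Negative $k$ are handled by reflection, and $\mu_0|_{G^c}=0$. By Lemma 2(ii), each measure $\gamma_k|_{G^c}=\mu_k|_{G^c}-F\times F$ has seminorm tending to $0$. By (3.2) and dominated convergence,

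$$v(h)=\|\Lambda\|_h^2+o(1).$$

The first marginal density of $\mu_k|_G$ is at most $f$ and has integral at most $\beta(|k|)$. Its $L^2$ norm is thus at most $c\beta(|k|)^{1/2}$. So the first marginal density $\sum_ja_jf$ of $\Lambda$ lies in $L^1\cap L^2$, and the first assertion follows.

Let $\Lambda_j$ be the restriction of $\Lambda$ to the graph of $T_j$. It is the image of $a_jf\,dx$ under $x\mapsto(x,T_j(x))$. By Lemma 2(i), both $\|\sum_{|j|>L}\Lambda_j\|_h^2$ and $\sum_{|j|>L}\|\Lambda_j\|_h^2$ are at most $W(0)\int(\sum_{|j|>L}a_jf)^2$, which tends to $0$ as $L\to\infty$. By Lemma 3, $B_h(\Lambda_i,\Lambda_j)\to0$ for $i\ne j$. Therefore

$$v(h)=\sum_j\|\Lambda_j\|_h^2+o(1)=\|\Lambda_0\|_h^2+\|\Lambda-\Lambda_0\|_h^2+o(1). \tag{3.3}$$

Lemma 3 also gives $\|\Lambda_j\|_h^2=\int a_j^2f^2J_h(T_j,x)\,dx+o(1)$. Since $J_h\le W(0)$, these relations may be summed over $j$. Finally, $\Lambda_{-j}$ is the reflection of $\Lambda_j$, and $J_h(T_0,x)=J(\mathrm{Id})$. This completes the proof.

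Put $Q_n=\|\sum_{i=1}^n\zeta_i\|^2=n^2h^pI_n^0$.

**Proposition 3.2.** *Suppose Condition A holds. Let $\phi$ be bounded with $E\phi(X_0)=0$, and let $\sigma_\phi^2=\sum_kE\phi(X_0)\phi(X_k)$. Then*

$$\Big(n^{-1/2}\sum_{i=1}^n\phi(X_i),\ \frac{Q_n-EQ_n}{n\{2h^pv(h)\}^{1/2}}\Big)\xrightarrow{D}N(0,\sigma_\phi^2)\times N(0,1).$$

**Proof.** By Proposition 3.1, $\liminf v(h)\ge\sigma_0^2>0$. Let $r=[n^{1/4}]$ and $\ell=[c_0\log n]$, where $c_0$ is so large that $\beta(\ell)=O(n^{-8})$. Place in $\{1,\dots,n\}$ a row of $N=[n/(r+\ell)]$ blocks of length $r$, separated by gaps of length $\ell$. Let $\xi_\alpha$ and $\eta_\alpha$ be the sums of $\zeta_i$ and of $\phi(X_i)$ over the $\alpha$-th block, and let

$$U=\sum_{\alpha'<\alpha}\langle\xi_\alpha,\xi_{\alpha'}\rangle.$$

Only $o(n^2)$ pairs $(i,j)$ fail to lie in two distinct blocks, and $|EU|\le cn^2\beta(\ell)$. So Lemma 4 gives $Q_n-EQ_n=2U+o_P(nh^{p/2})$. Since $\beta$ is summable, the sum of $\phi(X_i)$ outside the blocks has variance $o(n)$. The joint law of the blocks is within $N\beta(\ell)$ of the product of their laws. We may therefore assume that the blocks are independent.

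Let $\Sigma$ be the covariance operator of $\xi_1$, with Hilbert–Schmidt norm $\|\Sigma\|$ and operator norm $\|\Sigma\|_{\rm op}$. Put $m_4=E\langle\xi_1,\xi_2\rangle^4$. By Lemma 5,

$$\|\Sigma\|^2\sim r^2h^pv(h),\qquad\|\Sigma\|_{\rm op}=o(\|\Sigma\|),\qquad m_4=o(N\|\Sigma\|^4). \tag{3.4}$$

Let $u_n^2=\binom N2\|\Sigma\|^2\sim n^2h^pv(h)/2$ and $M_\alpha=\sum_{\alpha'<\alpha}\xi_{\alpha'}$. For real $s,t$, consider the martingale differences

$$Y_\alpha=sn^{-1/2}\eta_\alpha+tu_n^{-1}\langle\xi_\alpha,M_\alpha\rangle.$$

With $e=E\eta_1\xi_1$, their conditional variances add up to

$$\frac{s^2N}nE\eta_1^2+\frac{2st}{n^{1/2}u_n}\sum_\alpha\langle e,M_\alpha\rangle+\frac{t^2}{u_n^2}\sum_\alpha\langle\Sigma M_\alpha,M_\alpha\rangle. \tag{3.5}$$

The first term tends to $s^2\sigma_\phi^2$. Next, $\|e\|^2\le\|\Sigma\|_{\rm op}E\eta_1^2$, so $E\langle e,M_\alpha\rangle^2\le cNr\|\Sigma\|_{\rm op}^2$. Thus the second term has $L^2$ norm $O(\|\Sigma\|_{\rm op}/\|\Sigma\|)=o(1)$.

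The last sum in (3.5) has mean $u_n^2$. Jensen's inequality gives $E\langle\Sigma\xi_1,\xi_1\rangle^2\le m_4$, whence

$$\operatorname{Var}\langle\Sigma M_\alpha,M_\alpha\rangle\le Nm_4+2N^2\operatorname{tr}\Sigma^4=o(N^2\|\Sigma\|^4).$$

The variance of that sum is therefore $o(u_n^4)$, and (3.5) tends to $s^2\sigma_\phi^2+t^2$ in probability.

Conditioning on $\xi_\alpha$, we find $E\langle\xi_\alpha,M_\alpha\rangle^4\le4N^2m_4$. Hence

$$\sum_\alpha EY_\alpha^4\le c\,(Nr^4n^{-2}+N^3m_4u_n^{-4})\to0.$$

These are the conditional variance and Lyapunov conditions of the martingale C.L.T. (Hall and Heyde (1980), Corollary 3.1). The Cramér–Wold device finishes the proof.

**Proof of Theorem 1.** Lemma 4 and the two propositions give (2.7) and (2.8). Next,

$$I_n-EI_n=I_n^0-EI_n^0+\frac2n\sum_{i=1}^n\{b_n(X_i)-Eb_n(X_i)\},$$

where $b_n(y)=\int K(z)(Ef_n-f)(y+hz)\,dz$. Under the smoothness assumption, Taylor's formula shows that $h^{-2}b_n\to\tau\Delta f$ uniformly. For bounded $\psi$ we have $\operatorname{Var}\sum_{i\le n}\psi(X_i)\le cn\sup|\psi|^2$. So the last term above is

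$$2\tau h^2n^{-1}\sum_{i=1}^n\phi(X_i)+o_P(h^2n^{-1/2}),\qquad\phi=\Delta f-E\Delta f(X_0).$$

Proposition 3.2 now gives (2.9).

**Proof of Theorem 2.** Lemma 1 provides a complete system of smooth links. For their differentiable extensions, $J_h(T_j,x)\to J(DT_j(x))$ at almost every $x\in A_j$. Dominated convergence in (2.7) gives (2.10).

For the last assertion, let $T$ be a link at lag $k$. The law of $X_0$ on the event in (2.4) has a density. Shrink $A$ to the set where this density is positive. Then

$$\text{the restriction of $T$ to any Borel subset of $A$ of positive measure is a link.} \tag{3.6}$$

By Fubini's theorem, there is an $e$ for which $\{x\in A:\Phi_k(x,e)=T(x)\}$ has positive measure. The restriction of $T$ to this set is a smooth link.

**Proof of Theorem 3.** Conjugation by $\varphi$ shows that recoding preserves the presence or absence of links, and also of ties. Moreover, $a_0=1$ holds $F$-almost everywhere exactly when there are no ties. So (i) follows from (2.7).

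For (ii), take a link $T$ at lag $k_0$. As in Lemma 1, we may assume that its domain and range are disjoint. Let $\nu_0$ be the restriction of $\mu_{k_0}$ to its graph, and let $\delta>0$ be the mass of $\nu_0$. Let $\nu$ be the restriction of $\sum_{k\ge1}2^{-k}\mu_k$ to the complement of the diagonal.

Take $\psi$, $h_j$ and $h_j'$ from Lemma 6. Let $\varphi$ be $\psi$ followed by the standard normal quantile function in each coordinate. We mark with a star the images of measures under $\varphi\times\varphi$ and the objects belonging to the recoded sequence.

Suppose first that $h\sim h_j$. The marginal densities of $\nu^*$ are bounded, so for every $L$,

$$\|\nu^*\|_h^2\le W(0)^2h^{-p}(\nu^*\times\nu^*)\{|x-x'|\le Lh,\ |y-y'|\le Lh\}+c\int_{|u|>L}W(u)\,du.$$

The normal distribution function is a contraction. So two points counted in the first term come from dyadic cubes $Q,Q'$ of side $h_j$ which are at most a bounded number of cubes apart. In the notation of Lemma 6, $2\bar\nu(Q)\bar\nu(Q')\le\bar\nu(Q)^2+\bar\nu(Q')^2$, so part (a) of that lemma makes the first term tend to $0$. Since $L$ is arbitrary, $\|\nu^*\|_h\to0$. It follows that

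$$\|\Lambda^*-\Lambda_0^*\|_h\le2\sum_{k\ge1}\min\{2^k\|\nu^*\|_h,\ c\beta(k)^{1/2}\}\to0.$$

Suppose next that $h\sim h_j'$. Choose a compact cube inside $(0,1)^{2p}$ with $\bar\nu_0$-measure at least $\delta/2$. The quantile map is Lipschitz on it. Choose $\theta>0$ so that $W(u)\ge W(0)/2$ for $|u|\le\theta$. By Lemma 6(b), there are at most $ch^{-p}$ disjoint sets of diameter at most $\theta h$ whose union has $\nu_0^*$-measure at least $\delta/2$. Schwarz's inequality gives $\|\nu_0^*\|_h^2\ge c\delta^2$. Completeness gives $\nu_0^*\le\Lambda^*-\Lambda_0^*$, so $\|\Lambda^*-\Lambda_0^*\|_h$ stays away from $0$.

A regular bandwidth has subsequences equivalent to $h_j$ and to $h_j'$. Since $\|\Lambda_0^*\|_h$ converges, (3.3) shows that $v_n$ does not converge. If $nh^{p+4}$ has a finite limit, then by (2.9) the variables $nh^{p/2}(I_n-EI_n)$ have normal subsequential limits with different variances. This proves (ii).

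**Proof of Theorem 4(i).** Let $T:A\to R^p$ be a link at lag $k$, arranged to satisfy (3.6). Necessarily $k\le m$. Write $X_0=g(U,V)$ and $X_k=g(V,U')$, where

$$U=(\varepsilon_0,\dots,\varepsilon_{k-1}),\quad V=(\varepsilon_k,\dots,\varepsilon_m),\quad U'=(\varepsilon_{m+1},\dots,\varepsilon_{m+k}).$$

The vector $V$ has dimension at most $md$. The set

$$\mathcal E=\{(u,v,u'):g(u,v)\in A,\ g(v,u')=T(g(u,v))\}$$

contains $(U,V,U')$ with some probability $\delta>0$. Let $\tilde U$ be an independent copy of $U$. By Jensen's inequality, $\mathcal E$ contains both $(U,V,U')$ and $(\tilde U,V,U')$ with probability at least $\delta^2$. Since $T$ is one-to-one, on this event

$$g(\tilde U,V)=g(U,V)=X_0. \tag{3.7}$$

We use the theorem of Sard (1942): for a $C^s$ map from $R^N$ to $R^p$ with $s\ge\max(N-p+1,1)$, the points where the derivative has rank less than $p$ have a null image. It applies to every map $g(u,\cdot)$. Since $X_0$ has a density and is independent of $\tilde U$, it is almost surely not a critical value of $g(\tilde U,\cdot)$. By (3.7), $D_vg(u,v)$ has rank $p$ on a subset of $\mathcal E$ of positive Lebesgue measure.

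Choose $p$ coordinates of $v$ whose Jacobian determinant is non-zero on a part of that subset of positive measure. By Fubini's theorem, we can fix all the other coordinates of $(u,v,u')$ so as to obtain $C^1$ maps $g_1,g_2:R^p\to R^p$ and a Borel set $Z$ of positive measure on which

$$g_1\in A,\qquad g_2=T\circ g_1,\qquad\det Dg_1\ne0.$$

Some open set $O$ on which $g_1$ is a diffeomorphism meets $Z$ in positive measure. On $g_1(Z\cap O)$, the map $T$ coincides with the $C^1$ map $g_2\circ(g_1|_O)^{-1}$. This proves Condition B.

Now let $g$ be analytic. After deleting leading arguments and shifting the index, we may assume that $g$ depends on its first argument. Then $g(\tilde u,v)-g(u,v)$ vanishes only on a null set, so (3.7) has probability zero. The derivation of (3.7) applies also when $T$ is the identity. So there are neither links nor ties, and $\sigma_2=\sigma_0$.

**Proof of Theorem 4(ii).** Take the map $R$ from Lemma 7 and $C,w,\tilde w$ from Lemma 8. Let $s_n$ be uniform on $C^d$ and $t_n$ uniform on $\{0,1\}$, all independent. Put $\varepsilon_n=s_n+(2t_n,0,\dots,0)$. Then $\varepsilon_n$ has a bounded density, and $s_n,t_n$ are $C^\infty$ functions of $\varepsilon_n$.

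Write $(z_1,\dots,z_{md})$ for the coordinates of $(s_n,\dots,s_{n+m-1})$, and define

$$Y_n=(z_1,\dots,z_{p-1},\,w(z_p,\dots,z_{md})),\qquad\tilde Y_n=(z_1,\dots,z_{p-1},\,2+\tilde w(z_p,\dots,z_{md})),$$

$$X_n=(1-t_n)Y_{n+1}+t_n\tilde Y_n.$$

By Lemma 8, this has the form (2.11) with the required smoothness. The vector $Y_n$ is uniform on $A=C^{p-1}\times[0,1]$. Also $\tilde Y_n=T(Y_n)$ almost surely, where

$$T(x)=(x_1,\dots,x_{p-1},\,2+R(x_p)).$$

So $X_n$ is uniform on the disjoint union of $A$ and $T(A)$.

Condition on all the $t_n$, and let $k\ge1$. Then $X_0$ and $X_k$ are almost surely one-to-one functions of $(s_i,\dots,s_{i+m-1})$ and $(s_j,\dots,s_{j+m-1})$, where $i=1-t_0$ and $j=k+1-t_k$. If $j>i$, the law of $X_k$ given $X_0$ has no atoms. The only other case is $k=1$, $t_0=0$, $t_1=1$, and then $X_1=T(X_0)$.

Hence there are no ties, and $T|_A$ alone is a complete system, with $a_1=1/2$ on $A$. Writing $|A|$ for Lebesgue measure, we obtain from (2.7)

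$$v_n=\sigma_0^2+\frac14\Big(\int f^2\Big)\frac1{|A|}\int_AJ_h(T,x)\,dx+o(1).$$

Since $T$ preserves Lebesgue measure, Schwarz's inequality gives $0\le J_h(T,x)\le J(\mathrm{Id})$. By Lemma 7, the average of $J_h(T,x)$ over $A$ tends to $0$ when $h\sim2^{-j^3}$, and to $J(\mathrm{Id})$ when $h\sim2^{-j^3-j^2}$. A regular bandwidth has subsequences of both kinds, and (2.12) follows.

## Appendix

We use two facts about Borel sets (Kechris (1995), Sections 15.A and 18.C). A one-to-one Borel map has a Borel range and a Borel inverse. A Borel subset of $R^p\times R^p$ with countable vertical sections is a countable union of graphs of Borel maps; this is the Lusin–Novikov theorem.

**Lemma 1.** *A complete system of links exists. Under Condition B, it can be chosen to consist of smooth links.*

**Proof.** Consider the families of links, or of smooth links, which satisfy the disjointness requirement. Each is countable, because every graph in it has positive measure for $\sum_{k\ge1}2^{-k}\mu_k$. By Zorn's lemma there is a maximal family.

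Suppose that the graph of some link misses all the graphs and inverse graphs of this family. Under Condition B, replace that link by a smooth restriction. The complement of the diagonal is a countable union of products of two disjoint cubes. So a further restriction is a link whose domain and range are disjoint. It can be added to the family, which contradicts maximality.

**Lemma 2.** *Let $\nu\ge0$ be a finite measure on $R^p\times R^p$.*

(i) *If its first marginal has density $\phi\in L^2$, then $\|\nu\|_h^2\le W(0)\int\phi^2$.*

(ii) *If both marginals have densities in $L^2$ and $\nu$ charges no graph of a one-to-one Borel map, then $\|\nu\|_h\to0$ as $h\to0$.*

**Proof.** Write $\nu(dx,dy)=dx\,\nu_x(dy)$ and $m_x=\int\kappa(y)\nu_x(dy)$. By Schwarz's inequality,

$$\|\nu\|_h^2=\iint W(u)\langle m_x,m_{x+hu}\rangle\,dx\,du\le\int dx\iint W\Big(\frac{y-y'}h\Big)\nu_x(dy)\nu_x(dy'). \tag{A.1}$$

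This gives (i). By dominated convergence, it also shows that $\|\nu\|_h\to0$ when the measures $\nu_x$ have no atoms.

For (ii), write also $\nu(dx,dy)=dy\,\nu^y(dx)$, and consider the Borel sets

$$E_1=\{(x,y):\nu_x(\{y\})>0\},\qquad E_2=\{(x,y):\nu^y(\{x\})>0\}.$$

The Lusin–Novikov theorem, applied in both directions, shows that $E_1\cap E_2$ is a countable union of graphs of one-to-one Borel maps. Hence $\nu\le\nu|_{E_1^c}+\nu|_{E_2^c}$. The preceding observation applies to the first summand, and to the second after reflection.

**Lemma 3.** *Let $S,T:R^p\to R^p$ be Borel, and let $\phi,\psi\in L^1\cap L^2$ be non-negative. Let $\nu$ and $\nu'$ be the images of $\phi\,dx$ and $\psi\,dx$ under $x\mapsto(x,S(x))$ and $x\mapsto(x,T(x))$. Then, as $h\to0$,*

$$\|\nu'\|_h^2=\int\psi^2(x)J_h(T,x)\,dx+o(1).$$

*If $S\ne T$ wherever $\phi\psi>0$, then $B_h(\nu,\nu')\to0$.*

**Proof.** We have

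$$B_h(\nu,\nu')=\iint\phi(x)\psi(x+hu)W(u)W\Big(\frac{T(x+hu)-S(x)}h\Big)dx\,du.$$

Replacing $\psi(x+hu)$ by $\psi(x)$ causes an error of at most

$$W(0)\|\phi\|_{L^2}\int W(u)\|\psi(\cdot+hu)-\psi\|_{L^2}\,du=o(1).$$

The choice $S=T$, $\phi=\psi$ gives the first assertion.

For fixed $u$, $T(\cdot+hu)\to T$ in measure with respect to the finite measure $\phi\psi\,dx$. To see this, apply the continuity of translation in $L^1_{\rm loc}$ to the arctangent of each coordinate of $T$. Under the last hypothesis, the argument of the second factor $W$ therefore tends to infinity in measure. Dominated convergence gives the second assertion.

In Lemmas 4 and 5 we assume Condition A. Put $C_k=E\zeta_0\otimes\zeta_k=\int\kappa(x)\otimes\kappa(y)\,d\gamma_k$ and $\Sigma_r=\sum_{|k|<r}(r-|k|)C_k$. By (3.2), their Hilbert–Schmidt norms satisfy

$$\|C_k\|\le c\{h^p\beta(|k|)\}^{1/2},\qquad\|\Sigma_r\|^2=r^2h^p\{v(h)+O(r^{-1})\}. \tag{A.2}$$

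Since $\langle\zeta(x),\zeta(y)\rangle=W((x-y)/h)+O(h^p)$ uniformly, we also have

$$|\langle\zeta(x),\zeta(y)\rangle|\le c,\qquad\sup_xE\langle\zeta(x),\zeta_0\rangle^2\le ch^p. \tag{A.3}$$

**Lemma 4.** *For any set $\mathcal S\subset\{1,\dots,n\}^2$,*

$$\operatorname{Var}\sum_{(i,j)\in\mathcal S}\langle\zeta_i,\zeta_j\rangle\le c\,(h^p\#\mathcal S+n).$$

*Moreover, $v_n=v(h)+o(1)$.*

**Proof.** (cf. the method of Yoshihara (1976)). The function

$$\Psi=\langle\zeta(x_1),\zeta(x_2)\rangle\langle\zeta(x_3),\zeta(x_4)\rangle$$

is bounded and has $F$-mean zero in each argument. Denote joint laws by $P$ with subscripts, and attach the arguments of $\Psi$ to the indices $i,j,k,l$ in this order. Then

$$\operatorname{Cov}(\langle\zeta_i,\zeta_j\rangle,\langle\zeta_k,\zeta_l\rangle)=\langle C_{k-i},C_{l-j}\rangle+\langle C_{l-i},C_{k-j}\rangle+e_{ijkl},$$

$$e_{ijkl}=\int\Psi\,d(P_{ijkl}-P_{ij}\times P_{kl}-P_{ik}\times P_{jl}-P_{il}\times P_{jk}).$$

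Order the four indices and split them at a largest gap, of length $t$. Making the two groups independent in all these laws changes $e_{ijkl}$ by at most $c\beta(t)$, and the resulting expression is zero. Indeed, for groups of sizes one and three, every term vanishes. For two groups of size two, the first term cancels the matching pairing and the other two pairings vanish.

At most $cn(t+1)^2$ quadruples have largest gap $t$, so $\sum|e_{ijkl}|\le cn$. By (A.2), the other terms contribute at most $2\#\mathcal S(\sum_k\|C_k\|)^2\le ch^p\#\mathcal S$. This proves the inequality.

Summing over all indices gives

$$\operatorname{Var}Q_n=2\|\Sigma_n\|^2+O(n)=2n^2h^p\{v(h)+o(1)\}.$$

Finally, $Q_n=2h^{-p}S_n+\sum_i\|\zeta_i\|^2$, and the last sum has variance $O(n)=o(n^2h^p)$. The second assertion follows.

**Lemma 5.** *The relations (3.4) hold for independent blocks.*

**Proof.** The first relation is (A.2), because $\Sigma=\Sigma_r$. Young's inequality gives $E\langle\zeta_0,\phi\rangle^2\le h^p\|\phi\|^2\sup f$ for $\phi\in L^2$. Hence $\|C_k\|_{\rm op}\le ch^p$, and

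$$\|\Sigma\|_{\rm op}\le crh^{p/2}\sum_k\min\{h^{p/2},\beta(|k|)^{1/2}\}=o(rh^{p/2}).$$

For the third relation, split each of the two blocks into residue classes modulo $\ell$. Then $\langle\xi_1,\xi_2\rangle$ is a sum of $\ell^2$ terms of the form

$$V=\sum_i\psi(X_i),\qquad\psi(x)=\sum_j\langle\zeta(x),\zeta_j\rangle,$$

where $i$ and $j$ each run through one class. Making all the variables in $V$ independent changes $EV^4$ by at most $cr^9\beta(\ell)=o(h^p)$. For independent variables,

$$EV^4\le rE\int\psi^4dF+3r^2E\Big(\int\psi^2dF\Big)^2.$$

By (A.3), $E\psi(x)^4\le c(rh^p+r^2h^{2p})$. Also, $\psi$ is a sum of at most $r$ independent centered elements of $L^2(F)$, each of squared norm at most $ch^p$. So the last expectation is at most $cr^2h^{2p}$. Minkowski's inequality now yields $m_4\le c\ell^8(r^2h^p+r^4h^{2p})$, and

$$\frac{m_4}{N\|\Sigma\|^4}\le c\ell^8\Big(\frac1{rnh^p}+\frac1N\Big)\to0.$$

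**Lemma 6.** *Let $\nu,\nu_0$ be measures on $R^p\times R^p$ whose marginals are at most $F$. Suppose that $\nu$ vanishes on the diagonal, and that $\nu_0$ is carried by the graph of a one-to-one Borel map $T$ whose domain $A$ is disjoint from $T(A)$. Then there is a Borel map $\psi:R^p\to[0,1]^p$, one-to-one off an $F$-null set and carrying $F$ to the uniform law, with the following property. For some sequences $h_j,h_j'\to0$ of powers of $2$, the images $\bar\nu,\bar\nu_0$ under $\psi\times\psi$ satisfy:*

(a) *$h_j^{-p}\sum_Q\bar\nu(Q)^2\to0$, where $Q$ runs through the dyadic cubes of side $h_j$ in $R^{2p}$;*

(b) *$\bar\nu_0$ is carried by at most $8(h_j')^{-p}$ dyadic cubes of side $h_j'$.*

**Proof.** We construct nested Borel partitions of $R^p$. Each consists of $M$ cells of $F$-measure $1/M$, where $M$ is a power of $2^p$. Match these cells with the dyadic cubes of side $M^{-1/p}$ in $[0,1]^p$, respecting inclusions. Let $\psi(x)$ be the common point of the closed cubes matched with the cells containing $x$. Then $\psi$ carries $F$ to the uniform law, and $\psi(x)$ determines all the cells of $x$ almost surely.

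Fix a Borel injection $\iota:R^p\to[0,1]$. For a Borel set $E$, the map $x\mapsto F(E\cap\{\iota\le\iota(x)\})$ is one-to-one on $E$ off a null set, and carries $F|_E$ to Lebesgue measure on $[0,F(E)]$. We use it to cut $E$ into consecutive pieces of prescribed measures.

At the $i$-th step, each of the $M$ current cells is divided into $D$ cells, where $D\ge iM$ is a power of $2^p$ greater than one. We apply three methods in rotation.

*First method.* Cut each cell into $D$ consecutive equal pieces. Within one old cell, the oscillations of $\iota$ on the pieces add up to at most $1$. So $\iota$ is within $1/D$, in $L^1(F)$, of a function of the new cell. Since this is done infinitely often, $\iota$ is almost surely a Borel function of $\psi$. Hence $\psi$ is one-to-one off a null set.

*Second method.* Cut each cell into $DL$ consecutive equal pieces, and distribute them uniformly at random into $D$ groups of $L$. These groups are the new cells. For $(\nu\times\nu)$-almost every $(x,y,x',y')$, the four points are distinct and lie in distinct pieces when $L$ is large. So the probability that $x,x'$ share a new cell and $y,y'$ share a new cell has upper limit at most $D^{-2}$ as $L\to\infty$. Integrating, we find an $L$ and a grouping for which

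$$MD\sum_{E,E'}\nu(E\times E')^2\le2M/D\le2/i,$$

where $E,E'$ run through the new cells. This gives (a).

*Third method.* Divide $A$ into at most $M^2$ sets according to the old cells of $x$ and $T(x)$. The measure $E\mapsto F(E)+F(T(E))$ on $A$ has no atoms and has mass at most $1$. So we can divide these sets further into at most $MD+M^2\le2MD$ sets $A_s$ with $F(A_s)+F(T(A_s))\le1/(MD)$.

The sets $A_s$ and $T(A_s)$ are pairwise disjoint, and each lies in one old cell. In each old cell, lay these sets and the remainder end to end, and cut the result into $D$ equal pieces. Up to null sets, each $A_s$ and each $T(A_s)$ meets at most two new cells. Since $\nu_0$ is carried by $\bigcup_sA_s\times T(A_s)$, it is carried by at most $8MD$ products of new cells. This gives (b).

Let $\pi$ be the involution of the positive integers which exchanges $i$ and $i+j$ whenever $j^3-j<i\le j^3$ $(j\ge1)$, and fixes all other integers. For $y\in(0,1)$ not a dyadic rational, let $R(y)$ be obtained by permuting the positions of the binary digits of $y$ by $\pi$. For all other real $y$, put $R(y)=y$. Then $R$ is a Borel bijection of the line which preserves Lebesgue measure.

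**Lemma 7.** *Put $\Delta_h(y,u)=\{R(y+hu)-R(y)\}/h$. For every $L$, the following limits hold in measure on $(0,1)\times[-L,L]$ as $j\to\infty$. If $h\sim2^{-j^3}$, then $|\Delta_h|\to\infty$. If $h\sim2^{-j^3-j^2}$, then $\Delta_h\to u$.*

**Proof.** Let $h\sim2^{-j^3}$, and fix $y\in(0,1)$ and $L'\ge\max(L,1)$. Suppose that $|y'-y|\le L'h$ and $|R(y')-R(y)|\le L'h$. There are $O(L')$ possibilities for the first $j^3$ digits of $y'$, and likewise for those of $R(y')$. These two strings together determine the first $j^3+j$ digits of $y'$. So such $y'$ form a set of measure $O(L'^2\,2^{-j}h)$, which proves the first limit.

Now let $h\sim2^{-j^3-j^2}$. The permutation $\pi$ preserves $\{1,\dots,j^3+j\}$ and fixes the following integers up to $j^3+3j^2+2j$. If $y$ and $y+hu$ have the same first $j^3+j$ digits, it follows that, off a null set,

$$|\Delta_h(y,u)-u|\le2h^{-1}2^{-j^3-3j^2-2j}\to0.$$

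For each $|u|\le L$, the remaining $y$ form a set of measure $O(L2^{j-j^2})$. This proves the second limit.

**Lemma 8.** *Let $q\ge1$. There are a compact set $C\subset[0,1]$ of positive measure and functions $w,\tilde w$ on $R^q$, of class $C^{q-1,\alpha}$ for every $\alpha<1$, with the following property. If $z$ is uniform on $C^q$, then $w(z)$ is uniform on $[0,1]$, $w(z)$ determines $z$ almost surely, and $\tilde w(z)=R(w(z))$ almost surely.*

**Proof.** Start from $[0,1]$. At stage $i\ge1$, remove an open middle interval of length $2^{-i}i^{-2}$ from each of the $2^{i-1}$ remaining intervals. The total length removed is $\frac12\sum i^{-2}<1$, so the limit set $C$ has positive measure.

For $s\in C$, let $\delta_i(s)$ be $0$ or $1$ according as $s$ falls in the left or the right part at stage $i$. These digits determine $s$. Under the uniform law on $C$ they are independent and fair.

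The function $\delta_i$ is constant on the intervals of stage $i$, which are at least $2^{-i}i^{-2}$ apart. By mollification it extends to a smooth function on the line whose derivative of order $k$ is bounded by $c_k(2^ii^2)^k$. Its $C^{q-1,\alpha}$ norm is then at most $c(2^ii^2)^{q-1+\alpha}$. Define

$$w(z)=\sum_{i\ge1}\sum_{t=1}^q2^{-q(i-1)-t}\delta_i(z_t),\qquad\tilde w(z)=\sum_{i\ge1}\sum_{t=1}^q2^{-\pi(q(i-1)+t)}\delta_i(z_t).$$

Since $\pi(i)=i+O(i^{1/3})$, the $i$-th term of either series has $C^{q-1,\alpha}$ norm at most $2^{-(1-\alpha)i+O(i^{1/3})}$. So both series converge in $C^{q-1,\alpha}$ for every $\alpha<1$.

On $C^q$, the binary expansion of $w(z)$ interleaves the digits of $z_1,\dots,z_q$, and that of $\tilde w(z)$ is its rearrangement by $\pi$. This gives the remaining assertions.
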